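# A Short Proof of the Greedy Guarantee for Smooth Interactive Submodular Set Cover

Claude

*Autonomous unpublished manuscript*

## Abstract

In smooth interactive submodular set cover, a learner buys queries until every hypothesis has reached a utility target, and the target falls as the hypothesis becomes less plausible. He and Yue proved a logarithmic cost guarantee for a greedy algorithm in this setting. We give a short, self-contained proof of their theorem, for the same algorithm under the same assumptions. We express their objective through one function of two real variables, and read off submodularity from its two partial derivatives. The proof also sharpens the guarantee: a product over all thresholds is replaced by its largest factor. The same argument handles real-valued utilities and convex threshold curves without rounding.

## 1 Introduction

Interactive submodular set cover (ISSC), introduced by Guillory and Bilmes [5, 6], models tasks in which one must cover an objective while still learning what that objective is. He and Yue [7] proposed *smooth ISSC*, where the coverage owed to a hypothesis depends on how far it disagrees with the responses. Their main result [7, Theorem 4.6] bounds the cost of a greedy algorithm when this dependence is a step function with $N$ thresholds. Their other settings are treated by reduction to this one.

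The difficult part of their proof is the submodularity of the objective. That objective is assembled from functions truncated both above and below, which need not be submodular themselves. He and Yue expand its second differences, regroup them into two weighted sums, and bound each sum through its partial sums [7, Lemma A.3]. We know of no later simplification.

In this paper, we avoid that computation by differentiating with respect to the *values* of utility and distance. Each partial derivative involves only one threshold, so there is no sum to estimate, and both derivatives are monotone by inspection. The rest is the standard greedy argument, which we include in full. The complete proof is Appendix A, and it relies on no cited result.

## 2 Background

**Submodular Set Cover.** Write $S\oplus e$ for $S\cup\{e\}$. A set function $F$ is monotone submodular if

$$F(A\oplus e)-F(A)\ \ge\ F(B\oplus e)-F(B)\ \ge\ 0\qquad\text{for all } A\subseteq B \text{ and all } e.$$

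Submodular set cover asks for a cheapest set on which $F$ reaches a target. Wolsey [8] showed that greedy selection is within a factor $1+\ln(\Delta_0/\Delta')$ of optimal, where $\Delta_0$ is the initial shortfall and $\Delta'$ is the shortfall just before the last step.

**Interactive Submodular Set Cover.** In ISSC the elements are query-response pairs, and the learner controls only the query. Guillory and Bilmes [5] analyzed the greedy rule that judges each query by its least useful response, adapting a technique of Hanneke from query learning. To allow noise, they later encoded the disjunction of two covering constraints as a single one [6]. This is the case $N=1$ of what follows.

## 3 Problem Statement

We use the model of [7].

> **Problem 1 (Smooth ISSC).**
>
> **Given:** finite nonempty sets $H$, $\mathcal Q$, $\mathcal R$ of hypotheses, queries and responses; costs $c(q)>0$; for each $h\in H$, a utility $F_h$ and a distance $G_h$, both monotone submodular on subsets of $\mathcal Q\times\mathcal R$ and zero on $\emptyset$; and a non-increasing function $\alpha:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$.
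>
> **Protocol:** each query $q$ is answered by an arbitrary element of a set $q(h^*)\subseteq\mathcal R$. The target $h^*$ is unknown and may lie outside $H$.
>
> **Goal:** at low total cost, collect a set of pairs $\hat S$ with $F_h(\hat S)\ge\alpha(G_h(S^*))$ for every $h\in H$, where $S^*=\{(q,r):r\in q(h^*)\}$.

Any collected set $S$ lies in $S^*$, so $\alpha(G_h(S))\ge\alpha(G_h(S^*))$. The goal is therefore met once

$$F_h(S)\ \ge\ \alpha(G_h(S))\qquad\text{for all } h\in H. \tag{1}$$

**Version 1: Multiple Thresholds.** We are given $\alpha_1>\dots>\alpha_N>\alpha_{N+1}=0$ and $0=\kappa_0<\kappa_1<\dots<\kappa_N$. Set $\alpha(y)=\alpha_n$ for $\kappa_{n-1}\le y<\kappa_n$, and $\alpha(y)=0$ for $y\ge\kappa_N$. We denote the gaps by

$$a_n=\alpha_n-\alpha_{n+1},\qquad b_n=\kappa_n-\kappa_{n-1}.$$

**Version 2: Convex Threshold Curve.** Here $\alpha(\cdot)$ is continuous and convex.

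**Approximate Thresholds.** A solution has tolerance $\epsilon$ if each utility misses its target by at most $\epsilon$. As above, it suffices that

$$F_h(S)\ \ge\ \alpha(G_h(S))-\epsilon\qquad\text{for all } h\in H. \tag{2}$$

## 4 Algorithm & Main Results

### 4.1 Approach Outline

The algorithm takes a meta-objective $\bar F$ and a target value $\bar F_{max}$.

> **Algorithm 1 (Worst Case Greedy [5, 6, 7]).** Start from $S=\emptyset$. While $\bar F(S)<\bar F_{max}$:
>
> 1. Ask a query $q$ that maximizes $\min_{r\in\mathcal R}\big(\bar F(S\oplus(q,r))-\bar F(S)\big)/c(q)$.
> 2. Add $(q,r)$ to $S$, where $r$ is the response received.

**Definition 4.1** (General Cover Cost [5]). *For $T:\mathcal Q\to\mathcal R$ and $\hat Q\subseteq\mathcal Q$, let $T(\hat Q)=\{(q,T(q)):q\in\hat Q\}$. Then*

$$GCC=\max_{T}\ \min\Big\{\sum_{q\in\hat Q}c(q)\ :\ \bar F(T(\hat Q))\ge\bar F_{max}\Big\}.$$

As in [7], this quantity is taken to be finite. A strategy that reaches $\bar F_{max}$ against every $T$ pays at least $GCC$ against the maximizing $T$.

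We study the shortfall $\bar F_{max}-\bar F$ in three steps. We write it in terms of a function on the plane, show that its decrements diminish, and sum the costs of the greedy steps. The proofs appear in the supplementary material.

### 4.2 Multiple Thresholds Version

In this section $D_F$ and $D_G$ are positive integers. The values of $F_h$ and the $\alpha_n$ are multiples of $1/D_F$, and the values of $G_h$ and the $\kappa_n$ are multiples of $1/D_G$. (For the thresholds, this convention is implicit in [7], where it makes $\bar F$ and $\bar F_{max}$ integral. Without it, the bound stated there would be negative for small $\alpha_1$.) We put

$$K=D_G\max_n b_n .$$

**Definition 4.2** (Meta-objective [7, Definitions 4.3 and 4.4]). *Let*

$$f_{h,n}=\max(\min(F_h,\alpha_n),\alpha_{n+1})-\alpha_{n+1},\qquad g_{h,n}=\max(\min(G_h,\kappa_n),\kappa_{n-1})-\kappa_{n-1}.$$

*With $C=D_FD_G^N\prod_{n=1}^N b_n$, set*

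$$\bar F=C\sum_{h\in H}\sum_{n=1}^N\frac{(b_n-g_{h,n})f_{h,n}+a_ng_{h,n}}{b_n},\qquad \bar F_{max}=C\,|H|\,\alpha_1 .$$

**Condition 4.3** ([7, Condition 4.5]). $\ a_1/b_1\ge a_2/b_2\ge\dots\ge a_N/b_N$.

**Theorem 4.4.** *Under Condition 4.3, Algorithm 1 with the objective of Definition 4.2 solves Version 1 of Problem 1 at cost at most*

$$\big(1+\ln(|H|D_F\alpha_1K)\big)\,GCC\ \le\ \Big(1+\ln\Big(|H|D_FD_G^N\alpha_1\prod_{n=1}^N(\kappa_n-\kappa_{n-1})\Big)\Big)\,GCC .$$

The right-hand side is the bound of [7, Theorem 4.6]. Our proof is built on the following function.

**Definition 4.5** (Shortfall). *Let $\operatorname{clip}(t)=\min(1,\max(0,t))$. For $x,y\ge0$, put*

$$u_n(x)=\operatorname{clip}\Big(\frac{\alpha_n-x}{a_n}\Big),\qquad v_n(y)=\operatorname{clip}\Big(\frac{\kappa_n-y}{b_n}\Big),\qquad \phi(x,y)=\sum_{n=1}^N a_n\,u_n(x)\,v_n(y).$$

*The shortfall of a set $S$ is $\Delta(S)=\sum_{h\in H}\phi\big(F_h(S),G_h(S)\big)$.*

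In words, $u_n(x)$ is the fraction of the interval $[\alpha_{n+1},\alpha_n)$ lying above $x$, and $v_n(y)$ is the fraction of $[\kappa_{n-1},\kappa_n)$ lying above $y$. As $n$ grows, the first family of intervals moves down and the second moves up. Hence

$$u_1\ge u_2\ge\dots\ge u_N,\qquad v_1\le v_2\le\dots\le v_N. \tag{3}$$

### 4.3 Approximate Thresholds for Real-Valued Functions

For real-valued utilities, He and Yue perturb and round both $F_h$ and $\alpha_n$. It is enough to keep them as they are and stop early, as Goyal et al. [4] do in the non-interactive problem.

**Theorem 4.6.** *Assume Condition 4.3. Let $G_h$ and $\kappa_n$ be as in Section 4.2, let $F_h$ and $\alpha_n$ be real-valued, and let $0<\epsilon<\alpha_1$. Run Algorithm 1 with $\bar F=\Delta(\emptyset)-\Delta$ and $\bar F_{max}=\Delta(\emptyset)$, stopping as soon as (2) holds. This solves Version 1 with tolerance $\epsilon$ at cost at most $\big(1+\ln(|H|\alpha_1K/\epsilon)\big)GCC$.*

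### 4.4 Convex Threshold Curve Version

A convex curve needs no discretization, so the distances may be real-valued as well.

**Theorem 4.7.** *In Version 2, let $F_h$ and $G_h$ be real-valued, and let $0<\epsilon<\alpha(0)$. Define $\Delta$ using $\phi(x,y)=\max(\alpha(y)-x,\,0)$, and run the algorithm as in Theorem 4.6. This solves Version 2 with tolerance $\epsilon$ at cost at most $\big(1+\ln(|H|\alpha(0)/\epsilon)\big)GCC$.*

## 5 Summary of Results & Discussion

Each guarantee has the form $(1+\ln M)\,GCC$, with $M$ as in the table. Here $\alpha_1'$ is the rescaled top threshold used in the corresponding theorem of [7]. In all three of our theorems, $GCC$ is the cover cost of the exact requirement (1).

| Setting | $M$ in [7] | $M$ here |
|---|---|---|
| Multiple thresholds | $\lvert H\rvert D_F\alpha_1\prod_n(D_Gb_n)$ | $\lvert H\rvert D_F\alpha_1\max_n(D_Gb_n)$ |
| Real-valued utilities | $\lvert H\rvert\alpha_1'\prod_n(D_Gb_n)$ | $\lvert H\rvert(\alpha_1/\epsilon)\max_n(D_Gb_n)$ |
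| Convex curve | $\lvert H\rvert\alpha_1'D_G^N$ | $\lvert H\rvert\alpha(0)/\epsilon$ |

The first row is the main theorem, and both entries concern the same algorithm. Our bound removes the growth as $D_G^N$ that He and Yue identify as a drawback [7, Section 6]. The other two rows solve the same problems as their Theorems 4.8 and 4.10, but with unrounded objectives. We claim no guarantee for their rounded objectives (see Appendix B).

The simplification lies in Lemmas A.1 and A.2. The first is an identity from which correctness and the smallest positive shortfall can be read off. The second replaces the expansion of second differences, and both partial-sum estimates, by two one-term formulas. Those formulas also explain Condition 4.3: it says exactly that $\phi$ is convex in the distance variable.

## 6 Other Related Work

The product identity in Lemma A.1 is the usual way of writing the disjunction of Guillory and Bilmes [6]; see, for example, Deshpande et al. [3].

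The last step of Lemma A.2 is an instance of a known principle: an increasing function with decreasing gradient preserves monotone submodularity under composition. Bilmes and Bai [2, Theorem 5.12] prove this for concave outer functions, and Bian et al. [1, Section 4.1] give a version for continuous functions with diminishing returns. Our outer function $-\phi$ is neither concave nor smooth, so we argue directly. What we add is the observation that the entire multi-threshold objective fits this principle, although its separate terms do not.

Lemma A.3 is the argument of Guillory and Bilmes [5], also used in [7], with the conclusion stated in Wolsey's form [8]. We claim no novelty for it.

He and Yue also give a brief analysis of a second objective, obtained by citing the reduction for monotone circuits from [6]; see [7, Appendix D.3]. It does not require Condition 4.3. However, it concerns a different selection rule and gives an incomparable bound, so it does not prove their main theorem.

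## 7 Conclusions

The greedy guarantee for smooth ISSC follows from the monotonicity of two partial derivatives and the standard covering argument. This view shortens the proof, improves the bound, and makes rounding unnecessary in the real-valued settings.

# Supplementary Material

## A Analysis of Multiple Thresholds Version

Write $\delta(S,e)=\Delta(S)-\Delta(S\oplus e)$.

**Lemma A.1.** *We have $\bar F_{max}-\bar F=C\Delta$. Moreover, $\Delta(S)=0$ if and only if (1) holds.*

*Proof.* By definition, $a_n-f_{h,n}=a_nu_n(F_h)$ and $b_n-g_{h,n}=b_nv_n(G_h)$. The $(h,n)$ summand in Definition 4.2 therefore equals

$$a_n-\frac{(a_n-f_{h,n})(b_n-g_{h,n})}{b_n}=a_n-a_nu_n(F_h)v_n(G_h).$$

Summing, with $\sum_na_n=\alpha_1$, gives the identity. The $(h,n)$ term of $\Delta(S)$ vanishes exactly when $F_h(S)\ge\alpha_n$ or $G_h(S)\ge\kappa_n$. Requiring this for all $h$ and $n$ is (1). □

**Lemma A.2.** *Under Condition 4.3,*

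$$\delta(A,e)\ \ge\ \delta(B,e)\ \ge\ 0\qquad\text{for all }A\subseteq B\text{ and all } e. \tag{4}$$

*Proof.* The function $\phi$ is continuous and piecewise linear in each variable. Its right derivatives in $x$ and $y$ are $-\lambda$ and $-\mu$, where

$$\lambda(x,y)=v_n(y)\quad\text{if }\alpha_{n+1}\le x<\alpha_n,\qquad\qquad \mu(x,y)=\frac{a_n}{b_n}\,u_n(x)\quad\text{if }\kappa_{n-1}\le y<\kappa_n,$$

with $\lambda=0$ for $x\ge\alpha_1$ and $\mu=0$ for $y\ge\kappa_N$.

Both $\lambda$ and $\mu$ are non-negative and non-increasing in each variable. This is clear for $\lambda$ in $y$ and for $\mu$ in $x$. Raising $x$ can only lower the index $n$ in $\lambda$, which lowers $v_n$ by (3). Raising $y$ can only raise the index $n$ in $\mu$, which lowers $u_n$ by (3) and $a_n/b_n$ by Condition 4.3.

It follows that, for $s,t\ge0$, the drop

$$\phi(x,y)-\phi(x+s,y+t)=\int_0^s\lambda(x+\sigma,y)\,d\sigma+\int_0^t\mu(x+s,y+\tau)\,d\tau \tag{5}$$

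is non-negative and non-increasing in $(x,y)$. In particular $\phi$ is non-increasing, so the left side shows that the drop is non-decreasing in $(s,t)$.

The contribution of $h$ to $\delta(S,e)$ is this drop, with $(x,y)=(F_h(S),G_h(S))$ and with $s,t$ the gains of $F_h,G_h$ from adding $e$. Passing from $S=A$ to $S=B$ can only raise $(x,y)$, by monotonicity, and lower $(s,t)$, by submodularity. Neither change increases the drop. □

**Lemma A.3.** *Let $\Delta\ge0$ be any set function satisfying (4), and suppose $\bar F_{max}-\bar F$ is a positive multiple of $\Delta$. Then Algorithm 1 terminates. If $\Delta_i$ is the value of $\Delta$ after $i$ queries, the first $m\ge1$ queries of a run cost at most $\big(1+\ln(\Delta_0/\Delta_{m-1})\big)GCC$.*

*Proof.* Let $S$ be the set held before query $i$, so $\Delta(S)=\Delta_{i-1}>0$. For each $q$, let $T(q)$ be a response $r$ minimizing $\delta(S,(q,r))$. The algorithm asks a query $q_i$ attaining

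$$\rho=\max_q\ \delta\big(S,(q,T(q))\big)/c(q).$$

By Definition 4.1, some $\hat Q$ of cost at most $GCC$ has $\Delta(T(\hat Q))=0$. Since $\Delta$ is non-increasing, $\Delta(S\cup T(\hat Q))=0$ as well. Adding the pairs of $T(\hat Q)$ to $S$ one at a time and applying (4) gives

$$\Delta_{i-1}\ \le\ \sum_{q\in\hat Q}\delta\big(S,(q,T(q))\big)\ \le\ \rho\cdot GCC .$$

Whatever the response to $q_i$, we have $\Delta_{i-1}-\Delta_i\ge\rho\,c(q_i)>0$. So $S$ grows at every step, the run is finite, and

$$c(q_i)\ \le\ (1-\Delta_i/\Delta_{i-1})\,GCC .$$

The factor in parentheses is at most $\ln(\Delta_{i-1}/\Delta_i)$ for $i<m$, and at most $1$ for $i=m$. Summing over $i$ proves the bound. □

*Proof of Theorem 4.4.* By the three lemmas, the algorithm stops after some number $m$ of queries at a set satisfying (1), and so solves Problem 1. Initially $\Delta_0=|H|\alpha_1$.

Before the last query, some term $a_nu_nv_n$ of $\Delta$ is positive. There $a_nu_n$ is a positive multiple of $1/D_F$, and $b_nv_n$ is a positive multiple of $1/D_G$. Hence

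$$\Delta_{m-1}\ \ge\ \frac1{D_FD_Gb_n}\ \ge\ \frac1{D_FK},$$

and Lemma A.3 gives the first bound. Each $D_Gb_n$ is a positive integer, so $K\le\prod_n(D_Gb_n)$, which gives the second. □

## B Analysis of Approximate Thresholds for Real-Valued Functions

*Proof of Theorem 4.6.* Neither Lemma A.2 nor the equivalence of $\Delta=0$ with (1) used the denominators. So Lemma A.3 applies, and the algorithm reaches (2).

Before the last query, (2) fails for some $h$. Put $x=F_h(S)$ and $y=G_h(S)$. Then $\alpha(y)>0$, so $\kappa_{n-1}\le y<\kappa_n$ for some $n$, and $\alpha_n-x>\epsilon$. As before, $v_n(y)\ge1/K$. Since $a_ju_j(x)$ is the length of the part of $[\alpha_{j+1},\alpha_j)$ above $x$, (3) gives

$$\Delta_{m-1}\ \ge\ \phi(x,y)\ \ge\ v_n(y)\sum_{j\ge n}a_ju_j(x)\ =\ v_n(y)\,(\alpha_n-x)\ >\ \epsilon/K .$$

Now apply Lemma A.3 with $\Delta_0=|H|\alpha_1$. □

**Comparison with rounding.** This factor is never larger than that of [7, Theorem 4.8]. There $\alpha_1'=\lfloor D\alpha_1/\epsilon\rfloor-E$ for integers $D,E$ with $0\le E\le D-2$. Thus $\alpha_1'\ge D\alpha_1/\epsilon-(D-1)\ge\alpha_1/\epsilon$.

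There is a further reason to avoid the rounding of [7, Definition 4.7]: as printed, it need not preserve Condition 4.3. Take $(\alpha_n)=(6,3,2,1)$, $(\kappa_n)=(3,4,5,6)$ and $D_G=\epsilon=1$, so that every $a_n/b_n$ equals $1$. The rounded thresholds begin $6D-18,\ 3D-22,\ 2D-24$. Their first two ratios are $D+4/3$ and $D+2$, which increase.

## C Analysis of Convex Threshold Curve Version

*Proof of Theorem 4.7.* The function $\phi(x,y)=\max(\alpha(y)-x,0)$ is continuous and convex in each variable, so its increments are integrals of its right derivatives. Thus (5) holds with

$$\lambda(x,y)=\mathbf 1[x<\alpha(y)],\qquad \mu(x,y)=-\alpha_+'(y)\,\mathbf 1[x<\alpha(y)].$$

Here $\alpha'_+$ is the right derivative, and $\mu$ is needed only for $y>0$. Because $\alpha$ is non-increasing and convex, $\lambda$ and $\mu$ are non-negative and non-increasing in each variable. The proof of Lemma A.2, from (5) onward, then gives (4).

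Again $\Delta=0$ is equivalent to (1), so by Lemma A.3 the algorithm reaches (2). We have $\Delta_0=|H|\alpha(0)$, and $\Delta_{m-1}>\epsilon$ because (2) fails before the last query. Lemma A.3 gives the stated cost. □
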